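# Variable selection for support vector machines with Gaussian-dominated designs: the minimax signal strength, and a computational gap under a lattice assumption

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask how large the non-zero coefficients of the population support vector machine (SVM) must be for its $q$ relevant variables to be identified among $p\ge n$ candidates from $n$ observations. We assume that the hinge risk is locally strongly convex and that the class densities are bounded by multiples of Gaussian densities with a common, well-conditioned covariance. No model for the labels and no smoothness are imposed. For $q\le n^{3/5}$, the minimax signal strength is $q^{1/4}n^{-1/2}+(q/n)^{3/4}$, up to powers of $\log p$. For $q\le n^{1/2}$, the non-convex penalized SVM succeeds at the larger strength $(q/n)^{1/2}\log p$. If continuous learning with errors is hard, and $p$ and $q$ grow as powers of $n$, no polynomial time method improves on that strength by a power of $n$. Under this assumption there is thus a polynomial gap between statistical and computational limits, although the target minimizes a well-conditioned convex risk. The gap remains when only one variable is in doubt.

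*Keywords*: Continuous learning with errors; Hinge loss; Minimax rate; Oracle property; Support vector machines; Variable selection

## 1. Introduction

Much of the appeal of the support vector machine (SVM) is that it needs no model for the class probabilities. Its population target is the minimizer of the expected hinge loss, and a variable is called relevant if its coefficient in this target is non-zero. Zhang *et al.* (2016) gave the first selection theory for this target with a diverging number $p$ of covariates. They showed that the oracle estimator is a local minimizer of the non-convex penalized hinge loss when there are $q=o(\sqrt n)$ relevant variables, with coefficients much larger than $q\log(p)\log(n)/\sqrt n$. They also showed that the local linear approximation (LLA) algorithm of Zou and Li (2008) finds it from a good initial value. Peng *et al.* (2016) supplied such a value in ultrahigh dimensions, by bounding the Euclidean error of the $L_1$-penalized SVM at the rate $\sqrt{q\log(p)/n}$.

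These results leave open how strong the signals really need to be. Experience with regression suggests that the dependence on $q$ is an artefact of the proofs. In well-specified quantile regression, for instance, Tan *et al.* (2022) obtained the oracle property at signal strength $\sqrt{\log(p)/n}$ by smoothing the loss. A single SVM coefficient can be estimated at the rate $n^{-1/2}$ in fixed dimensions (Koo *et al.*, 2008), and in growing dimensions under regularity conditions on the densities (Wang *et al.*, 2019). For smooth estimating equations and smooth functionals, the bias caused by dimension can be reduced by resampling or by higher order expansions (Lin *et al.*, 2024; Chang and Kuchibhotla, 2026). But the hinge loss is not smooth, and a model-free theory cannot count on the distribution to make up for this.

In this paper we answer the question without smoothness assumptions. We work with locally strongly convex risks and Gaussian-dominated designs. The latter include linear discriminant analysis, and Gaussian covariates with arbitrary class probabilities. There are two answers.

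(a) With unlimited computation and $q\le n^{3/5}$, the necessary and sufficient signal strength is $q^{1/4}n^{-1/2}+(q/n)^{3/4}$, up to powers of $\log p$. So every method must pay a power of $q$.

(b) In polynomial time and for $q\le n^{1/2}$, the necessary and sufficient strength is $(q/n)^{1/2}$, up to arbitrarily small powers of $n$. Here $p$ and $q$ grow as powers of $n$, and necessity rests on the hardness of continuous learning with errors (Bruna *et al.*, 2021). The LLA algorithm attains this strength.

Larger values of $q$ are covered as well. Under the hardness assumption, the algorithm studied by Zhang *et al.* (2016) is therefore essentially optimal among tractable methods, yet it is polynomially far from the statistical limit.

Familiar gaps of this kind come from a search over supports (Berthet and Rigollet, 2013) or from a non-convex loss (Tiegel, 2023; Diakonikolas *et al.*, 2023). Ours arises for one coordinate of the minimizer of a convex risk, even when no sparsity is involved. The method that reaches the statistical limit rests on a structural fact. Near its minimizer, the hinge risk is almost rotation invariant outside a subspace of dimension about $\sqrt q$, whatever the class probabilities are. Finding this subspace is the expensive step.

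Section 2 gives the set-up and Section 3 the main results. Section 4 constructs the optimal procedure, and Section 5 describes the distributions behind the lower bounds. Section 6 is a discussion. All proofs are in Appendix A.

## 2. Model-free variable selection for support vector machines

We observe $n$ independent copies of $(X,Y)$, where $Y\in\{1,-1\}$, $X=(1,X^{*\top})^\top$ and $X^*\in\mathbb R^p$. Fix $w\in(0,1)$. Let $W=w$ if $Y=1$ and $W=1-w$ otherwise. For $\beta=(\beta_0,\beta^{*\top})^\top$ put
$$U=YX,\qquad \kappa(\beta)=1-U^\top\beta,\qquad L(\beta)=\mathbb E\{W\kappa(\beta)_+\},\qquad S(\beta)=-\mathbb E[WU\,I\{\kappa(\beta)>0\}].$$
Thus $L$ is the hinge risk and $S$ is its gradient. Their sample versions are $L_n$ and $S_n$. The target is the minimizer $\beta^\dagger$ of $L$, and the set of relevant variables is $A=\{j\ge1:\beta^\dagger_j\ne0\}$.

For an index set $J$ containing 0, let $\mathbb R^J$ be the space of vectors supported on $J$, and let $\beta(J)$ minimize $L$ over $\mathbb R^J$. An *oracle estimator* is any minimizer of $L_n$ over $\mathbb R^{A\cup\{0\}}$. We write $\|\cdot\|$ for the Euclidean norm and $\phi$ for Gaussian densities.

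The LLA algorithm for the non-convex penalized SVM iterates
$$\beta^{(t)}\in\arg\min_\beta\Big\{L_n(\beta)+\sum_{j=1}^p p'_\lambda(|\beta_j^{(t-1)}|)\,|\beta_j|\Big\}.\tag{1}$$
As in Zhang *et al.* (2016), we require for some $a>1$ that $p'_\lambda(t)\ge\lambda-t/a$ on $[0,a\lambda)$ and $p'_\lambda(t)=0$ on $[a\lambda,\infty)$. The smoothly clipped absolute deviation and minimax concave penalties qualify.

## 3. Statistical and computational limits

### 3.1. Regularity conditions

Fix a constant $M$, larger than a constant $M_0\geq 1$ that depends only on $w$.

*Condition 1.* The joint density of $(X^*,Y)$ satisfies $f(x,y)\le M\phi(x;\mu_y,\Sigma)$. Here $\mu_1$, $\mu_{-1}$ and $\Sigma$ are unknown, $\|\mu_y\|\le M$, and the eigenvalues of $\Sigma$ lie in $[1/M,M]$.

*Condition 2.* The risk has a minimizer with $\|\beta^\dagger\|\le M$ and $\|\beta^{\dagger*}\|\ge2/M$. It is strongly convex with modulus $1/M$ on $\mathcal B=\{\beta:\|\beta-\beta^\dagger\|\le1/M\}$.

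*Remark 1.* If $X^*$ is Gaussian with bounded mean and well-conditioned covariance, condition 1 holds for every measurable $\Pr(Y=1\mid X)$. It also holds in linear discriminant analysis. Condition 2 is a quantitative form of conditions 3 and 6′ of Zhang *et al.* (2016). Their conditions allow more general designs. Like ours, they specify no modulus of continuity for the densities.

Let $\mathcal P(p)$ be the set of distributions satisfying conditions 1 and 2. Let $\mathcal P(p,q,b)$ be the subset with $|A|\le q$ and $\min_{j\in A}|\beta_j^\dagger|\ge b$. The numbers $p$, $q$ and $b\le M$ depend on $n$, and procedures may use them and $M$. A selector $\hat A$ is *consistent* if
$$\sup_{\mathcal P(p,q,b)}\Pr(\hat A\ne A)\to0 .$$
The letters $c$ and $C$ denote positive constants depending only on $M$ and $w$.

### 3.2. The minimax signal strength

Define
$$r_n(k)=k^{1/4}n^{-1/2}+(k/n)^{3/4}.$$
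We begin with coordinatewise estimation, without sparsity.

**Theorem 1.** Let $3\le p\le n^{1-\varepsilon}$ for some fixed $\varepsilon>0$.

(a) There is an estimator such that $\max_j|\hat\beta_j-\beta^\dagger_j|\le C(\log n)^{3/4}r_n(p)$ with probability tending to 1, uniformly over $\mathcal P(p)$.

(b) Every estimator satisfies $\liminf_n\sup_{\mathcal P(p)}\Pr\{|\hat\beta_1-\beta^\dagger_1|>r_n(p)/\log n\}\ge\frac12$.

The same rate, with $q$ in place of $p$, governs selection.

**Theorem 2.** Let $p\ge n$, $3\le q\le p$ and $q_1=\min(q,n^{3/5})$.

(a) If $b\ge(\log p)^3r_n(q_1)$, there is a consistent selector on $\mathcal P(p,q,b)$.

(b) If $b\le r_n(q_1)/\log n$, every selector satisfies $\liminf_n\sup_{\mathcal P(p,q,b)}\Pr(\hat A\ne A)\ge\frac12$.

The threshold stops growing at $q=n^{3/5}$ because a bounded vector has at most $M^2/b^2$ coefficients of size $b$.

### 3.3. The limit of polynomial time algorithms

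The next result adapts known arguments to our conditions (van de Geer, 2008; Fan *et al.*, 2014; Zhang *et al.*, 2016; Peng *et al.*, 2016). We include it as the benchmark for theorem 4.

**Theorem 3.** Let $p\ge n$, $q_2=\min(q,n^{1/2})$, $\lambda\ge(q_2/n)^{1/2}\log p$ and $b\ge(a+1)\lambda$. Start algorithm (1) at the $L_1$-penalized SVM with tuning parameter $(\log p)^{3/4}n^{-1/2}$. With probability tending to 1, uniformly over $\mathcal P(p,q,b)$, every subsequent iterate is an oracle estimator and selects exactly $A$.

In the problem of *continuous learning with errors*, we receive independent pairs $(y_i,\zeta_i)$ with $y_i\sim N(0,I_D)$. In the null case, $\zeta_i$ is uniform on $[0,2\pi)$ and independent of $y_i$. In the structured case,
$$\zeta_i=6\sqrt D\,u^\top y_i+\xi_i\pmod{2\pi},$$
where the $\xi_i$ are independent $N(0,1)$ variables and $u$ is a hidden, uniformly distributed unit vector.

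*Assumption 1.* No randomized algorithm with sample size and running time polynomial in $D$ distinguishes the two cases with error probabilities tending to 0.

Bruna *et al.* (2021) proved that an efficient algorithm for this problem gives an efficient quantum algorithm for approximating worst-case lattice problems within polynomial factors. In their normalization, the result applies when the frequency is at least $2\sqrt D$, the noise width is in $(0,1)$ and their ratio is polynomially bounded. Our values are $6\sqrt{D/(2\pi)}$ and $(2\pi)^{-1/2}$. As is customary, we ignore the rounding of real numbers.

**Theorem 4.** Suppose that assumption 1 holds, and fix $0<\varepsilon<\frac14$. Let $p$ and $q$ be polynomially bounded in $n$ and computable in time polynomial in $n$.

(a) If $p\ge n$, $n^\varepsilon\le q\le p$ and $b\le n^{-\varepsilon}(q_2/n)^{1/2}$, no polynomial time selector is consistent on $\mathcal P(p,q,b)$. This remains true if the status of every variable but one is revealed.

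(b) If $n^\varepsilon\le p\le n^{1-\varepsilon}$, no polynomial time estimator achieves $|\hat\beta_1-\beta_1^\dagger|\le n^{-\varepsilon}(p/n)^{1/2}$ with probability tending to 1 uniformly over $\mathcal P(p)$.

Table 1 collects the exponents. The two limits differ whenever $q$ is a positive power of $n$.

**Table 1.** Critical signal strength on $\mathcal P(p,q,b)$ for $q=n^\theta$ and polynomially bounded $p\geq n$, up to arbitrarily small powers of $n$

| Sparsity | Any method | Polynomial time (under assumption 1) |
|---|---|---|
| $0<\theta\le1/2$ | $n^{\theta/4-1/2}$ | $n^{\theta/2-1/2}$ |
| $1/2\le\theta\le3/5$ | $n^{3(\theta-1)/4}$ | $n^{-1/4}$ |
| $\theta\ge3/5$ | $n^{-3/10}$ | $n^{-1/4}$ |

*Remark 2.* A little smoothness does not close the gap. Let $q=\lfloor\sqrt n\rfloor$, and require also that the ratios of the class densities to their Gaussian envelopes be Hölder continuous of order $\alpha<\frac12$, with a sufficiently large fixed constant. Under assumption 1, polynomial time selection still fails at $b=n^{-(1+\alpha)/4-\varepsilon}$; see Appendix A.8. Theorem 2 gives consistency at $b=2n^{-3/8}(\log p)^3$.

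## 4. Construction of the optimal procedure

### 4.1. Approximate symmetry of the hinge risk

Fix $J\ni0$ and a number $\Lambda\ge\log n$. Put $d=|J|$ and $\delta=(d\Lambda/n)^{1/2}$, and suppose that $\delta$ is below a small constant. Let $\rho=C_1\delta$, with $C_1$ a sufficiently large constant. For a centre $\tilde\beta\in\mathbb R^J$ define
$$\Phi(\Delta)=\{S(\tilde\beta+\Delta)-S(\tilde\beta)\}_J,\qquad\Delta\in\mathbb R^J,$$
and let $\hat\Phi$ be its sample version.

A *frame* is a pair $(B,E)$. Here $B$ is a symmetric matrix on $\mathbb R^J$ with eigenvalues in $[M^{-1/2},M^{1/2}]$, and $E$ is a subspace of dimension at most $2\sqrt d+4$. For a map $\Psi$, write $\Psi_B(z)=B^{-1}\Psi(B^{-1}z)$ and
$$\operatorname{asym}(\Psi;B,E)=\sup_{Q}\ \sup_{\|z\|\le\rho}\|\Psi_B(Qz)-Q\Psi_B(z)\|,$$
where $Q$ ranges over the orthogonal maps that fix every point of $E$.

**Lemma 1.** Under conditions 1 and 2, if $\|\tilde\beta-\beta^\dagger\|\le3/(4M)$, some frame satisfies
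$$\operatorname{asym}(\Phi;B,E)\le C\delta(\Lambda/d)^{1/4}.$$

The proof uses the energy increment argument of the weak regularity lemma (Frieze and Kannan, 1999). We apply it to subspaces, inside a thin slab around the margin.

### 4.2. Estimating one coefficient

The vector $\beta(J)-\tilde\beta$ solves $\Phi(\Delta)=-S(\tilde\beta)_J$. The map $\Phi$ can be learned with error $\delta^{3/2}$, but the right-hand side only with error $\delta$. Lemma 1 shows that most of the right-hand side is not needed. It suffices to know its projection on a small subspace and the length of the remainder.

To estimate $v^\top\beta(J)$ for a unit vector $v\in\mathbb R^J$, split the sample into four equal parts.

*Step 1.* On the first part, let $\tilde\beta$ minimize the empirical hinge loss over $\mathbb R^J$.

*Step 2.* On the second part, compute $\hat\Phi$. Choose a frame $(B,E)$ that minimizes $\operatorname{asym}(\hat\Phi;B,E)$ to within $1/n$. Let $\Pi$ be the projection on $E'=E+\operatorname{span}(B^{-1}v)$, and put $\Pi^\perp=I-\Pi$.

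*Step 3.* Let $\hat g_1$ and $\hat g_2$ be the sample versions of $g=B^{-1}S(\tilde\beta)_J$ from the last two parts. Take any unit vector $u_0\perp E'$, or $u_0=0$ if there is none, and put
$$\hat t=(\hat g_1^\top\Pi^\perp\hat g_2)_+^{1/2},\qquad g'=\Pi\hat g_1+\hat t\,u_0.$$

*Step 4.* Let $\hat z$ minimize $\|\hat\Phi_B(z)+g'\|$ over $\|z\|\le\rho$ to within $1/n$. Report $v^\top(\tilde\beta+B^{-1}\hat z)$.

Since $\Phi$ is Lipschitz continuous, all searches and suprema may be restricted to countable dense sets. This makes the estimator measurable.

**Proposition 1.** Suppose that conditions 1 and 2 hold, $\delta\le c$ and $\|\beta(J)-\beta^\dagger\|\le1/(2M)$. With probability at least $1-e^{-3\Lambda}$, the reported value is within $C\Lambda^{3/4}r_n(d)$ of $v^\top\beta(J)$.

### 4.3. Selecting the variables

Put $k=\lfloor q_1\rfloor$ and $\Lambda=\log p$. Split the sample into $\lceil C_2\log n\rceil$ equal batches, with $C_2$ a sufficiently large constant.

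On the first batch, minimize the empirical hinge loss over vectors of norm at most $M$ with at most $k$ non-zero slopes. Let $J$ consist of 0 and the selected indices.

On each later batch, use Section 4.2 to estimate $\theta_j$, the $j$th coordinate of $\beta(J\cup\{j\})$, for every $j\ge1$. Then add to $J$ the $k$ indices outside $J$ with the largest $|\hat\theta_j|$. On the last batch, report $\hat A=\{j:|\hat\theta_j|>b/2\}$ instead.

## 5. Least favourable examples

All our lower bounds perturb linear discriminant analysis. Let $k<p$, and identify $\mathbb R^k$ with the first $k$ coordinates of $\mathbb R^p$. Put
$$m=2\phi(0)=\sqrt{2/\pi},\qquad e_*=k^{-1/2}(1,\dots,1)^\top\in\mathbb R^k,\qquad\mu_*=me_*.$$
Take $\mu\in\mathbb R^k$ and a smooth function $h$ of the first $k$ coordinates, with $|h|\le\frac12$. The distribution $P_{\mu,h}$ is defined as follows. Let $\Pr(Y=1)=1-w$, and let $V=YX^*$ be independent of $Y$ with density
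$$\phi(v-\mu)\{1+h(v)\sin v_{k+1}\}.\tag{2}$$
The first $k$ coordinates of $V$ have law $N(\mu,I_k)$ whatever $h$ is. Define
$$\tau=\mathbb E[h(V)\,I\{\mu^\top(V-\mu)<0\}],\qquad\epsilon_\mu=\big|\|\mu\|-m\big|,\qquad\beta^\mu=(0,\mu^\top/\|\mu\|^2)^\top.$$

**Lemma 2.** If $|\tau|+\epsilon_\mu\le c$, then $P_{\mu,h}\in\mathcal P(p)$, $A\subseteq\{1,\dots,k+1\}$ and $\|\beta^\dagger-\beta^\mu\|\le C(|\tau|+\epsilon_\mu)$. Moreover,

(a) $\beta^\dagger_{k+1}=0$ if $h=0$, or if $\tau=\epsilon_\mu=0$;

(b) $|\beta^\dagger_{k+1}|\ge c|\tau|$ if $\epsilon_\mu\le c|\tau|$;

(c) if $\|\mu-\mu_*\|_\infty+|\tau|+\epsilon_\mu=o(k^{-1/2})$, then $\min_{1\le j\le k}\beta_j^\dagger\ge k^{-1/2}$ for large $n$.

We let $h$ oscillate at a high frequency $\omega$ along one direction. Variable $k+1$ then receives a sizeable coefficient when that direction lies within about $1/\omega$ of the direction of $\mu$. This event can be hidden in three ways.

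(i) The oscillation is known, but the data cannot tell whether $\mu$ is aligned with it. This gives the term $k^{1/4}n^{-1/2}$, the classical rate for detecting a Gaussian mean or estimating its length (Ingster and Suslina, 2003; Collier *et al.*, 2017).

(ii) The oscillation is aligned with $\mu$, but it is too weak and too localized to detect. This gives the term $(k/n)^{3/4}$, whose exponent is that of the remainder in Bahadur (1966).

(iii) The oscillation is aligned with $\mu$ and strong, but finding it is computationally hard. This gives $(k/n)^{1/2}$.

Hiding a bump below the resolution of the parameter estimate is a known device in functional estimation (Koltchinskii and Zhilova, 2021). There the bump belongs to a specially chosen functional, whereas here it must be hidden in the distribution. Hidden directions were used for computational lower bounds by Diakonikolas *et al.* (2017), Bruna *et al.* (2021) and Song *et al.* (2021). The additional difficulty in (iii) is that the hidden direction is also the class mean, which the reduction must simulate without knowing it.

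## 6. Discussion

The oracle property is usually taken as the goal of a selection theory. Theorem 1 and theorem 4(b) show the limits of this benchmark for the hinge loss on $\mathcal P(p)$. Under assumption 1, even when the candidate set is already small, the SVM fitted to it is polynomially suboptimal for a single coefficient. So is every polynomial time correction of that fit.

These are worst-case statements. They do not preclude better performance in well-specified or very smooth models.

Three questions remain. First, our lower bounds extend to every larger class of distributions, but lemma 1 uses Gaussian domination with a common covariance. We do not know the minimax rate for general sub-Gaussian designs. Second, we have not tried to find the exact logarithmic factors. Third, remark 2 shows that a gap persists for Hölder orders below $\frac12$, but it does not determine the two thresholds there.

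## Appendix A

Let $\nu$ be the measure on $\mathbb R^p\times\{1,-1\}$ with density $\phi(x;\mu_y,\Sigma)$, so that $P\le M\nu$. Under both measures, $u^\top U$ is sub-Gaussian with norm at most $C\|u\|$. Throughout, $n$ is sufficiently large.

### A.1. Two auxiliary lemmas

**Lemma 3.** For $\beta\in\mathcal B$, $\|u\|=1$, $\|\Delta\|\le2$, $0\le t\le1$ and integers $l\ge0$,
$$\int|u^\top U|^l\,I\{|\kappa(\beta)|\le|U^\top\Delta|+t\}\,d\nu\le C^{l+1}l^{l/2}(\|\Delta\|+t).$$

*Proof.* Fix $y$. Under $\nu$, the variable $\kappa=\kappa(\beta)$ is Gaussian with bounded mean. Its variance lies in $[c,C]$, because $\|\beta^*\|\ge1/M$. Write
$$U^\top\Delta=a_1\kappa+Z_1,\qquad u^\top U=a_2\kappa+Z_2,$$
with $(Z_1,Z_2)$ Gaussian and independent of $\kappa$. Then $|a_1|$ and $(\mathbb EZ_1^2)^{1/2}$ are at most $C\|\Delta\|$, while $|a_2|$ and $\mathbb EZ_2^2$ are at most $C$.

If $|a_1|>\frac12$, then $\|\Delta\|\ge c$ and the claim follows by dropping the indicator. Otherwise the event implies $|\kappa|\le2(|Z_1|+t)$. Since $\kappa$ has a bounded density, the integral is at most
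$$C\,\mathbb E\big[\{|Z_2|+C(|Z_1|+t)\}^l(|Z_1|+t)\big].$$
The Cauchy–Schwarz inequality completes the proof. ∎

A change in the sign of $\kappa$ between $\beta$ and $\beta+\Delta$ forces $|\kappa(\beta)|\le|U^\top\Delta|$. So lemma 3 and condition 2 give, for $\beta,\beta'\in\mathcal B$,
$$\|S(\beta)-S(\beta')\|\le C\|\beta-\beta'\|,\qquad\{S(\beta)-S(\beta')\}^\top(\beta-\beta')\ge\|\beta-\beta'\|^2/M.\tag{3}$$
By convexity, for every $\Delta$,
$$L(\beta^\dagger+\Delta)-L(\beta^\dagger)\ge\|\Delta\|\min(\|\Delta\|,1/M)/(2M).\tag{4}$$

**Lemma 4.** In the notation of Section 4.1, each of the following holds with probability at least $1-e^{-5d\Lambda}$.

(a) For all $\beta,\beta'\in\mathbb R^J$ of norm at most $2M$,
$$|(L_n-L)(\beta')-(L_n-L)(\beta)|\le C\delta(\|\beta'-\beta\|+1/n).$$

(b) If $\|\beta(J)-\beta^\dagger\|\le1/(2M)$, every minimizer of $L_n$ over $\mathbb R^J$ is within $C\delta$ of $\beta(J)$.

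(c) For a fixed centre with $\|\tilde\beta-\beta^\dagger\|\le3/(4M)$,
$$\sup_{\|\Delta\|\le\sqrt M\rho}\|\hat\Phi(\Delta)-\Phi(\Delta)\|\le C\delta^{3/2}.$$

*Proof.* Outside an event of probability $e^{-6d\Lambda}$, we have $\max_i\|U_{i,J}\|\le C(d\Lambda)^{1/2}\le\sqrt n$. A net of mesh $n^{-3}$ in a bounded subset of $\mathbb R^J$ can be chosen with at most $e^{Cd\Lambda}$ points.

For (a), the loss increment is at most $|U^\top(\beta'-\beta)|$ in absolute value. Apply the sub-Gaussian Hoeffding inequality to all pairs of net points. Passing to arbitrary points costs at most $Cn^{-5/2}\le C\delta/n$.

For (b), consider the sphere of radius $C'\delta$ about $\beta(J)$ in $\mathbb R^J$. On it, $L$ exceeds $L\{\beta(J)\}$ by at least $(C'\delta)^2/(2M)$. For large $C'$ this is greater than the error in (a). Convexity of $L_n$ gives the claim.

For (c), let $\Delta$ be a net point and let $u$ belong to a $\frac12$-net of the unit sphere. By lemma 3, the summands of $u^\top\hat\Phi(\Delta)$ satisfy Bernstein's moment condition with variance $C\delta$ and scale $C$. Hence, simultaneously for all these pairs,
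$$|u^\top(\hat\Phi-\Phi)(\Delta)|\le C\{(\delta d\Lambda/n)^{1/2}+d\Lambda/n\}\le C\delta^{3/2}.$$
Moving $\Delta$ by at most $n^{-3}$ changes $u^\top\hat\Phi$ by at most the sample mean of $|u^\top U|\,I\{|\kappa(\tilde\beta+\Delta)|\le1/n\}$. Lemma 3 and Bernstein's inequality bound all these means by $C\delta^2$. The change in $\Phi$ is controlled by (3). ∎

### A.2. Proof of lemma 1

Marginalize $P$ and $\nu$ to $Y$ and the covariates in $J$. Let $\Sigma_J$ be the corresponding submatrix of $\Sigma$. Put
$$B=\operatorname{diag}(1,\Sigma_J)^{1/2},\qquad Z=B^{-1}U_J,\qquad\tilde\kappa=\kappa(\tilde\beta)=1-Z^\top B\tilde\beta.$$
Under $\nu$ and given $y$, the intercept coordinate of $Z$ equals $y$. The other coordinates are Gaussian with identity covariance.

Let $E_0$ be spanned by the intercept direction, the two conditional means of $Z$ under $\nu$, and $B\tilde\beta$. If an orthogonal map $Q$ fixes $E_0$ pointwise, then $Z\mapsto QZ$ preserves both $\nu$ and $\tilde\kappa$.

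For $\|z\|\le\rho$ and $\|u\|=1$, define
$$G_{z,u}=u^\top Z\,\{I(\tilde\kappa>0)-I(\tilde\kappa>Z^\top z)\}.$$
With inner products in $L^2(\nu)$, we have $u^\top\Phi_B(z)=\langle W\,dP/d\nu,\,G_{z,u}\rangle$. Let $K=C\sqrt\Lambda$ with $C$ large, and put
$$\psi=W\,\frac{dP}{d\nu}\,I(|\tilde\kappa|\le K\rho).$$
Outside the slab $|\tilde\kappa|\le K\rho$, the function $G_{z,u}$ vanishes unless $|Z^\top z|>K\rho$. By the Gaussian tail bound,
$$|u^\top\Phi_B(z)-\langle\psi,G_{z,u}\rangle|\le1/n.\tag{5}$$
Condition 1 and the bounded density of $\tilde\kappa$ give $\|\psi\|_\nu^2\le CK\rho$. Lemma 3 gives $\|G_{z,u}\|_\nu^2\le C\rho$.

Given a subspace $E_l\supseteq E_0$, let $\psi_l$ be the conditional expectation of $\psi$ under $\nu$, given the projection of $Z$ on $E_l$. Put
$$\eta_l=\sup_{z,u}|\langle\psi-\psi_l,G_{z,u}\rangle|.$$
Choose $(z,u)$ attaining at least half of this supremum, and let $E_{l+1}=E_l+\operatorname{span}(z,u)$. Then $G_{z,u}$ is a function of the projection of $Z$ on $E_{l+1}$. Therefore
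$$\eta_l/2\le|\langle\psi_{l+1}-\psi_l,G_{z,u}\rangle|\le C\sqrt\rho\,\|\psi_{l+1}-\psi_l\|_\nu.$$
The differences $\psi_{l+1}-\psi_l$ are orthogonal, so
$$\sum_l\eta_l^2\le C\rho\|\psi\|_\nu^2\le CK\rho^2.$$
Hence some $l<\lceil\sqrt d\rceil$ has $\eta_l\le C\rho K^{1/2}d^{-1/4}$. Take $E=E_l$, whose dimension is at most $2\sqrt d+4$.

Define a map $\Psi$ by $u^\top\Psi(z)=\langle\psi_l,G_{z,u}\rangle$. If $Q$ fixes $E$ pointwise, the substitution $Z\mapsto QZ$ shows that $\Psi(Qz)=Q\Psi(z)$. By (5), $\|\Phi_B(z)-\Psi(z)\|\le\eta_l+1/n$ for $\|z\|\le\rho$. Thus
$$\operatorname{asym}(\Phi;B,E)\le2(\eta_l+1/n)\le C\delta(\Lambda/d)^{1/4}.\qquad∎$$

### A.3. Proofs of proposition 1 and theorem 1(a)

Put $\eta=\Lambda^{3/4}r_n(d)=\delta(\Lambda/d)^{1/4}+\delta^{3/2}$. At each step we condition on the earlier parts of the sample. Constants are chosen so that the exceptional probabilities sum to at most $e^{-3\Lambda}$.

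By lemma 4(b), $\|\tilde\beta-\beta(J)\|\le C\delta$. By lemma 4(c), $\hat\Phi_B$ is within $C\delta^{3/2}$ of $\Phi_B$ on $\|z\|\le\rho$, for all frames simultaneously. With lemma 1, this shows that the frame chosen in step 2 satisfies
$$\operatorname{asym}(\Phi;B,E)\le C\eta.\tag{6}$$
The chosen $B$ need not be close to the matrix used in the proof of lemma 1.

Let $z_0=B\{\beta(J)-\tilde\beta\}$. Then $\|z_0\|\le\rho$ by the choice of $C_1$. Also $\Phi_B(z_0)=-g$, because $S\{\beta(J)\}_J=0$.

The errors $\hat g_1-g$ and $\hat g_2-g$ are independent centred sub-Gaussian vectors with constant $C/\sqrt n$. A net argument gives
$$\|\Pi(\hat g_1-g)\|\le C\{(\sqrt d+\Lambda)/n\}^{1/2}\le C\eta,\qquad\|\hat g_1-g\|\le C\{(d+\Lambda)/n\}^{1/2}.$$
Put $t=\|\Pi^\perp g\|$. Expand $\hat g_1^\top\Pi^\perp\hat g_2$, and bound the product of the two errors conditionally on $\hat g_1$. This gives
$$|\hat t^2-t^2|\le Ct(\Lambda/n)^{1/2}+C\{(d+\Lambda)\Lambda\}^{1/2}/n.$$
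For non-negative numbers, $|\hat t^2-t^2|\le x_1t+x_2^2$ implies $|\hat t-t|\le x_1+x_2$. Therefore $|\hat t-t|\le C\eta$.

Let $Q$ be an orthogonal map that fixes $E'$ pointwise and sends $\Pi^\perp g$ to $tu_0$. Then $\|Qg-g'\|\le C\eta$. By (6),
$$\|\Phi_B(Qz_0)+g'\|\le C\eta.$$
The point $Qz_0$ is feasible in step 4, so $\|\Phi_B(\hat z)+g'\|\le C\eta$ as well. The second inequality in (3) now gives $\|\hat z-Qz_0\|\le C\eta$.

Finally, $Q$ fixes $B^{-1}v$, so
$$v^\top B^{-1}Qz_0=v^\top B^{-1}z_0=v^\top\{\beta(J)-\tilde\beta\}.$$
This proves proposition 1.

For theorem 1(a), take $J=\{0,\dots,p\}$ and $\Lambda=\log n$, and apply the proposition to each coordinate. ∎

### A.4. Proof of theorem 2(a)

We have $|A|\le\min(q,M^2/b^2)\le k$. Since $\Lambda^3(k/n)^{3/4}\le b\le M$, we also have $k\Lambda^3/n\to0$. All sets used by the procedure have at most $Ck\Lambda$ elements, and each batch has at least $cn/\Lambda$ observations. So the value of $\delta$ for each batch tends to 0.

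Write $\mathcal E(J)=L\{\beta(J)\}-L(\beta^\dagger)$. Apply lemma 4(a) to the first batch and to all of the at most $p^k$ sets of $k$ slopes. This shows that the initial set has $\mathcal E(J)=o(1)$, with probability tending to 1. By (4), $\beta(J')$ is then within $o(1)$ of $\beta^\dagger$ for every $J'\supseteq J$.

Proposition 1 therefore applies to each later batch, conditionally on the earlier ones. By a union bound, with probability tending to 1, all rounds satisfy
$$\max_j|\hat\theta_j-\theta_j|\le\eta:=C\Lambda^{9/4}r_n(k)=o(b).$$

Fix a round and put $g=S\{\beta(J)\}$, so that $g_J=0$. For $j\notin J$, let $\Delta=\beta(J\cup\{j\})-\beta(J)$. By (3),
$$\|\Delta\|^2/M\le|g_j||\theta_j|,\qquad|g_j|\le C\|\Delta\|.$$
Since $|\theta_j|\le\|\Delta\|$, it follows that
$$c|g_j|\le|\theta_j|\le C|g_j|.\tag{7}$$

Suppose that $F=A\setminus J$ has $l\ge1$ elements. Then
$$\|\beta(J)-\beta^\dagger\|^2/M\le g^\top\{\beta(J)-\beta^\dagger\}=-g_F^\top\beta_F^\dagger\le\|g_F\|\,\|\beta(J)-\beta^\dagger\|.$$
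Hence $\|g_F\|\ge\|\beta(J)-\beta^\dagger\|/M\ge b\sqrt l/M$. By (7), $\|\theta_F\|\ge4\eta\sqrt l$.

Let $F'$ consist of the $l$ indices outside $J$ with the largest $|\hat\theta_j|$. All of them are added in this round, and
$$\|\theta_{F'}\|\ge\|\theta_F\|-2\eta\sqrt l\ge\|\theta_F\|/2.$$
By (7) again, $\|g_{F'}\|\ge c\|\beta(J)-\beta^\dagger\|$.

By (3), a gradient step from $\beta(J)$ in the coordinates $F'$ reduces $L$ by at least $c\|g_{F'}\|^2$. Also by (3), $\mathcal E(J)\le C\|\beta(J)-\beta^\dagger\|^2$. So the round multiplies $\mathcal E$ by at most $1-c$.

As long as $F$ is non-empty, $\mathcal E(J)\ge b^2/(2M)\ge1/n$. Thus $J\supseteq A$ before the last batch, if $C_2$ is large. Then $\theta_j=\beta_j^\dagger$ for all $j$, and thresholding at $b/2$ recovers $A$. ∎

### A.5. Proof of lemma 2

Condition 1 holds with $\mu_y=y\mu$ and $\Sigma=I$. Let $L_G$ be the risk when $h=0$, and put $e=\mu/\|\mu\|$. The second derivative of $L_G$ at $\beta$ in the direction $(t,u)$ is
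$$w(1-w)\sum_{y=\pm1}f_y\,\{(yt+u^\top\bar v_y)^2+\|u_\perp\|^2\}.$$
Here $f_y$ is the density of $V^\top\beta^*$ at $1-y\beta_0$, and $\bar v_y$ is the conditional mean of $V$ given that value. The vector $u_\perp$ is the part of $u$ orthogonal to $\beta^*$.

At $\beta^\mu$ the expression equals
$$2w(1-w)\|\mu\|\phi(0)\{t^2+\|\mu\|^2(u^\top e)^2+\|u_\perp\|^2\}.$$
Near $\beta^\mu$, the quantities $f_y$, $\bar v_y$ and the projection orthogonal to $\beta^*$ are Lipschitz in $\beta$, with constants free of $p$. So the Hessian of $L_G$ has eigenvalues in $[c,C]$ on a ball of radius $c$ about $\beta^\mu$. These constants depend only on $w$.

Because $|h|\le\frac12$, both $L-L_G/2$ and $3L_G/2-L$ are convex. Thus $L$ is strongly convex with Lipschitz gradient on the same ball.

Let $\iota$ be the $(k+1)$th coordinate vector. For $G\sim N(0,1)$ we have $\mathbb E\sin G=0$ and $\mathbb E(G\sin G)=\exp(-\frac12)$. Hence the intercept component of $S(\beta^\mu)$ is 0, and its slope component is
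$$-2w(1-w)\{\tfrac12(\|\mu\|-m)\,e+\exp(-\tfrac12)\,\tau\,\iota\}.\tag{8}$$
So $L$ has a unique minimizer, and $\Delta=\beta^\dagger-\beta^\mu$ satisfies
$$c|\tau|\le\|\Delta\|\le C(|\tau|+\epsilon_\mu).$$
Condition 2 follows for $M\ge M_0$.

The risk is even in $\beta_j$ for $j>k+1$, and also for $j=k+1$ if $h=0$. Uniqueness and the last display give the claim about $A$ and part (a).

For (b), strong convexity and (8) give
$$c\|\Delta\|^2\le-S(\beta^\mu)^\top\Delta\le C|\tau||\Delta_{k+1}|+C\epsilon_\mu\|\Delta\|.$$
If $\epsilon_\mu/|\tau|$ is small, the last term is at most half of the left-hand side. Then $|\Delta_{k+1}|\ge c|\tau|$.

For (c), each of the first $k$ slopes equals $\{m^{-1}+o(1)\}k^{-1/2}$, and $m<1$. ∎

### A.6. Proofs of theorems 1(b) and 2(b)

Let $k$ be the largest even integer not exceeding $p-1$ for theorem 1, or $q_1-1$ for theorem 2. We construct two priors on the distributions (2) with the following properties.

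* With prior probability tending to 1, lemma 2 applies. It gives $\beta^\dagger_{k+1}=0$ under one prior and $|\beta^\dagger_{k+1}|\ge c\,r_n(k)(\log n)^{-3/4}$ under the other.
* If $k\le n^{3/5}$, lemma 2(c) applies under both priors with probability tending to 1.
* The total variation distance between the two marginal laws of the sample tends to 0.

The error probabilities of any test between the priors then sum to at least $1-o(1)$. Theorem 1(b) follows after relabelling variable $k+1$. Theorem 2(b) follows because $b=o(k^{-1/2})$ and $b=o\{r_n(k)(\log n)^{-3/4}\}$, so both priors concentrate on $\mathcal P(p,q,b)$.

Integrating by parts twice gives, uniformly in $\theta$,
$$\int_{-\infty}^0\sin(\omega t+\theta)\phi(t)\,dt=-\phi(0)\cos(\theta)/\omega+O(\omega^{-2}).\tag{9}$$

*Case 1: $k\le\sqrt n$.* Define a small angle $\vartheta$ by $\sin\vartheta=k^{1/4}(n\log n)^{-1/2}$, and put $\omega=C_3/\sin\vartheta$. Under one prior, $\mu=\mu_*$. Under the other,
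$$\mu=m(e_*\cos\vartheta+u\sin\vartheta),\qquad u=k^{-1/2}(\sigma_1,-\sigma_1,\dots,\sigma_{k/2},-\sigma_{k/2})^\top,$$
with independent random signs $\sigma_j$. In both cases $\epsilon_\mu=0$.

For $\mu$ of the second form, put
$$\tau_1=\mathbb E[\sin\{\omega(e_*^\top V-m)\}\,I\{\mu^\top(V-\mu)<0\}].$$
This number does not depend on the signs. Conditioning on $\mu^\top V$ and using (9) gives $|\tau_1|\le C\exp(-C_3^2/2)/\omega$.

Under both priors use the same function
$$h(v)=[\sin\{\omega(e_*^\top v-m)\}-2\tau_1]/4.$$
Then $\tau=0$ under the second prior. Under the first, (9) shows that $|\tau|\asymp1/\omega$ if $C_3$ is large. The first two properties follow from lemma 2.

The likelihood ratio of $P_{\mu,h}$ to $P_{\mu_*,h}$ is $\phi(v-\mu)/\phi(v-\mu_*)$, which involves only the Gaussian coordinates. Let $\mu'$ be an independent copy of $\mu$. The second moment of the mixture likelihood ratio is
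$$\mathbb E\exp\{n(\mu-\mu_*)^\top(\mu'-\mu_*)\}\le\exp(n\sin^4\vartheta+n^2\sin^4\vartheta/k)\to1.$$
This gives the third property.

*Case 2: $k>\sqrt n$.* Let $h_1(t)=\int\gamma(s)\sin(st)\,ds$, where $\gamma\ge0$ is smooth, is supported on $[1,2]$ and has integral $\frac12$. Then $h_1$ is a Schwartz function, $|h_1|\le\frac12$ and
$$\int_{-\infty}^0h_1(t)\,dt=-\int\gamma(s)s^{-1}ds\ne0.$$
Put $\omega=C_4(n\log n/k)^{1/2}$. Under both priors let $\mu\sim N(\mu_*,I_k/n)$, and write $e=\mu/\|\mu\|$. Under the first prior $h=0$. Under the second,
$$h(v)=h_\mu(v)=\omega^{-1/2}h_1\{\omega e^\top(v-\mu)\}.$$
In the latter case $|\tau|\asymp\omega^{-3/2}$. Also $\epsilon_\mu=O_p(k/n)=o_p(\omega^{-3/2})$ and $\|\mu-\mu_*\|_\infty=O_p\{(\log n/n)^{1/2}\}$. Lemma 2 gives the first two properties.

The likelihood ratio of the second mixture to the first is the posterior mean, in the Gaussian model, of $\prod_i\{1+h_\mu(V_i)\sin V_{i,k+1}\}$. Integrating out coordinate $k+1$, its second moment is
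$$\mathbb E\prod_{i=1}^n\{1+c_0h_\mu(V_i)h_{\mu'}(V_i)\},\qquad c_0=\mathbb E\sin^2G.\tag{10}$$
Here $\mu$ and $\mu'$ are conditionally independent posterior draws, and we regard the $V_i$ as vectors in $\mathbb R^k$. The posterior is $N\{(\mu_*+\bar V)/2,\,I_k/(2n)\}$. So the residuals $V_i-\bar V$ are independent of $(\bar V,\mu,\mu')$.

Condition on this triple, and put $e'=\mu'/\|\mu'\|$. Let $x_i\in\mathbb R^2$ be the coordinates of $V_i-\bar V$ in a plane containing $e$ and $e'$. Write the $i$th factor of (10) as $F(x_i)$, so that $0<F\le2$.

The $x_i$ have the law of independent $N(0,I_2)$ vectors conditioned to sum to 0. By Fourier inversion, the conditional expectation of the product is
$$\frac{(F\phi)^{*n}(0)}{\phi^{*n}(0)}=\frac n{2\pi}\int_{\mathbb R^2}\chi(z)^n\,dz,\qquad\chi(z)=\int F(x)\phi(x)\exp(\mathrm iz^\top x)\,dx.\tag{11}$$
Plancherel's identity gives $\int|\chi|^2\le C$. Since $h_1$ is bounded and integrable, $|\chi|\le\chi(0)\le1+C\omega^{-2}$. So (11) is always at most
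$$Cn\exp(Cn/\omega^2)\le Cn\exp(Ck/\log n).\tag{12}$$

Let $\vartheta$ now be the angle between $e$ and $e'$. The vector $\mu-\mu'$ has law $N(0,I_k/n)$ and is independent of $\mu+\mu'$. Outside an event of probability $C\exp(-ck)$, its component orthogonal to $\mu+\mu'$ has length at least $\frac12(k/n)^{1/2}$, and both $\mu$ and $\mu'$ are within $m/2$ of $\mu_*$. In that case $\sin\vartheta\ge c(k/n)^{1/2}$. By (12), the exceptional event contributes $o(1)$ to (10).

Off the exceptional event, $F-1$ is a superposition of plane waves with bounded total weight. Their frequencies are $se+s'e'$ with $|s|,|s'|\ge\omega$, so they have length at least $\omega\sin\vartheta\ge cC_4\sqrt{\log n}$. For large $C_4$ it follows that
$$|\chi(z)-\exp(-\|z\|^2/2)|\le n^{-2}\qquad(\|z\|\le1).$$
For $\|z\|>1$ we have $|\chi(z)|\le\exp(-\frac12)+\omega^{-1}\le0.7$. So (11) is at most $(1+2n^{-2})^n+Cn\,0.7^{n-2}=1+o(1)$.

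Hence (10) tends to 1, which gives the third property. ∎

### A.7. Proof of theorem 3

Put $\Lambda=\log p$, $c_n=\Lambda^{3/4}n^{-1/2}$, $J=A\cup\{0\}$ and $d=|J|$. Since $|A|\le\min(q,M^2/b^2)\le q_2$, both $c_n\sqrt d$ and $\delta$ are $o(\lambda)$. They tend to 0 because $\lambda\le M$.

Let $R=4Mdc_n$, and let $Z$ be the supremum of $|(L_n-L)(\beta^\dagger+\Delta)-(L_n-L)(\beta^\dagger)|$ over $\|\Delta\|_1\le R$. Symmetrization and contraction give $\mathbb EZ\le CR(\Lambda/n)^{1/2}$. So $Z\le c_nR/4$ with probability tending to 1.

Suppose that $\|\Delta\|_1\le R$ and that the $L_1$-penalized objective is no larger at $\beta^\dagger+\Delta$ than at $\beta^\dagger$. Then
$$L(\beta^\dagger+\Delta)-L(\beta^\dagger)+c_n\|\Delta\|_1\le c_nR/4+2c_n\sqrt d\,\|\Delta\|.$$
By (4), this forces $\|\Delta\|_1\le3R/4$ and $\|\Delta\|\le Cc_n\sqrt d$. By convexity, the error of the initial estimator obeys the same bounds. In particular it is $o(\lambda)$.

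At any point within $o(\lambda)$ of $\beta^\dagger$, the weights in (1) vanish on $A$ and are at least $\lambda/2$ elsewhere.

Let $\hat\beta$ be an oracle estimator. By lemma 4(b), every such estimator is within $C\delta$ of $\beta^\dagger$, and so selects exactly $A$. There is a subgradient $s$ of $L_n$ at $\hat\beta$ with $s_J=0$. For $j\notin J$, let $\iota_j$ be the $j$th coordinate vector. Lemma 4(a) for all the sets $J\cup\{j\}$, together with (3), gives
$$|s_j|\le\max_\pm\{L_n(\hat\beta\pm\delta\iota_j)-L_n(\hat\beta)\}/\delta\le C\delta\le\lambda/4.$$
The objective in (1) is therefore at least $L_n(\hat\beta)+\frac14\lambda\sum_{j\notin J}|\beta_j|$, with equality at $\hat\beta$. So all its minimizers are oracle estimators. They are within $o(\lambda)$ of $\beta^\dagger$, and the argument repeats at every iteration. ∎

### A.8. Proof of theorem 4

We turn an instance of continuous learning with errors into a classification sample. The rejection step is adapted from Bruna *et al.* (2021), and the padding of dimensions is as in Tiegel (2023).

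Let $n=D^l$ for a fixed integer $l\ge2/\varepsilon$. Take $k=\lfloor q_2\rfloor-1$ for part (a), and $k=p-1$ for part (b). Put
$$N=4n,\qquad\Gamma=6\sqrt D,\qquad\omega=2\Gamma(2N/k)^{1/2}.$$
Since $D\le n^{\varepsilon/2}$ and $n^\varepsilon/2\le k\le n^{1-\varepsilon}$,
$$\omega(n^{-1/2}+k/n)\to0.\tag{13}$$
Request $N$ pairs $(y_i,\zeta_i)$. All phases are taken modulo $2\pi$.

*Step 1: a Gaussian secret.* Draw independently $\bar V\sim N(\mu_*,2I_k/N)$ and $s'\sim N\{0,I_k/(2N)\}$. Split $s'=s'_\parallel+s'_\perp$ into its parts parallel and orthogonal to $\bar V$. With probability tending to 1,
$$\Gamma\le\omega\|s'_\perp\|\le\omega\|s'\|\le3\Gamma.$$
Otherwise stop. Stopping changes the laws described below by $o(1)$ in total variation.

Transform the pairs as follows.

* Append $k-1-D$ independent standard normal coordinates to each $y_i$.
* Add $(\omega^2\|s'_\perp\|^2-\Gamma^2)^{1/2}$ times the first new coordinate to $\zeta_i$.
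* Map $\mathbb R^{k-1}$ onto the orthogonal complement of $\bar V$ by one uniformly random isometry.
* Give each $y_i$ an independent standard normal component along $\bar V$, and add $\omega s_\parallel'^\top y_i$ to $\zeta_i$.

The $y_i$ are now independent $N(0,I_k)$ vectors. In the structured case,
$$\zeta_i=\omega s^\top y_i+\xi_i,\qquad s=s'_\parallel+s_\perp,$$
where $s_\perp$ is uniform on the sphere of radius $\|s'_\perp\|$ orthogonal to $\bar V$. Thus $s\sim N\{0,I_k/(2N)\}$, independently of $\bar V$, the $y_i$ and the $\xi_i$. We do not know $s$, but we know $\|s\|$ and $s^\top\bar V$. In the null case set $s=s'$.

*Step 2: a sample with an unknown mean.* Let $\bar y$ be the average of the $y_i$, and define
$$\bar\mu=(\mu_*+\bar V)/2,\qquad\mu=\bar\mu+s,\qquad V_i=\bar V+y_i-\bar y.$$
Computing covariances shows that $\mu\sim N(\mu_*,I_k/N)$, and that $\bar V-\mu\sim N(0,I_k/N)$ is independent of $\mu$. Hence, given $\mu$, the $V_i$ are independent $N(\mu,I_k)$ vectors.

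Draw one variable $\theta'\sim N(0,\,1/\log n-\omega^2\|s\|^2/N)$ and compute
$$\zeta_i'=\zeta_i+\omega(\bar\mu^\top V_i+s^\top\bar V-m^2)+\theta'.$$
In the null case the $\zeta_i'$ are independent, uniform and independent of $(\mu,V_1,\dots,V_N)$. In the structured case,
$$\zeta_i'=\omega(\mu^\top V_i-m^2)+\theta+\xi_i,\qquad\theta=\omega s^\top\bar y+\theta'.$$
The average $\bar y$ is independent of $s$, $\bar V$, the residuals $y_i-\bar y$ and the $\xi_i$. So $\theta\sim N(0,1/\log n)$ is independent of all these variables. Consequently, given $(\mu,\theta)$, the pairs $(V_i,\zeta'_i)$ are independent and identically distributed.

*Step 3: rejection.* Append $p-k$ independent standard normal coordinates to each $V_i$. Keep $V_i$ with probability
$$\tfrac12\{1+\tfrac12\sin\zeta_i'\,\sin V_{i,k+1}\}.$$
The acceptance rate is exactly $\frac12$, so at least $n$ vectors are kept with probability tending to 1. Give the first $n$ of them independent labels with $\Pr(Y_i=1)=1-w$, and set $X_i^*=Y_iV_i$.

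Conditionally on the parameters, this is a random sample from $P_{\mu,h}$. In the null case $h=0$. In the structured case,
$$h(v)=\tfrac12\exp(-\tfrac12)\sin\{\omega(\mu^\top v-m^2)+\theta\}.$$

*Step 4: the decision.* We have $\epsilon_\mu=O_p(n^{-1/2}+k/n)$, which is $o_p(1/\omega)$ by (13). So the phase $\omega(\|\mu\|^2-m^2)+\theta$ tends to 0 in probability. By (9), $|\tau|\asymp1/\omega$ in the structured case, with probability tending to 1.

Lemma 2 now shows that, with probability tending to 1, $P_{\mu,h}\in\mathcal P(p)$ in both cases. In the null case $\beta^\dagger_{k+1}=0$. In the structured case,
$$|\beta^\dagger_{k+1}|\ge c/\omega\ge c\,n^{-\varepsilon/4}(k/n)^{1/2}.$$

In part (a), $k\le\sqrt n$, so $1/\omega=o(k^{-1/2})$ and lemma 2(c) applies. Both distributions then lie in $\mathcal P(p,q,b)$. Their relevant sets are $\{1,\dots,k\}$ and $\{1,\dots,k+1\}$ respectively, so a consistent selector distinguishes the two cases. In part (b), thresholding an estimator with the stated accuracy does the same, after relabelling variable $k+1$.

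All steps take time polynomial in $D$. Either algorithm would therefore contradict assumption 1. ∎

For remark 2, multiply the oscillating term in step 3 by $\omega^{-\alpha}$. The factor in braces in (2) is then Hölder continuous of order $\alpha$ with a bounded constant. Now $\omega\asymp D^{1/2}n^{1/4}$ and $|\tau|\asymp\omega^{-1-\alpha}$. This is of larger order than both $n^{-1/2}$ and $n^{-(1+\alpha)/4-\varepsilon}$, so step 4 goes through as before.
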